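# Consistency with Local Moves: Sharp Regret Bounds on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player in a repeated finite game must move along the edges of a connected graph on her set of moves. Benaïm, Hofbauer, and Sorin stated that a Metropolis strategy of this kind makes the regret arbitrarily small. We show that this fails, on every graph, in every nondegenerate game without a strictly dominant move, and we determine what local strategies can achieve. In a nondegenerate game, a consistent local strategy exists if and only if every set of best replies is a clique. Otherwise the least regret against an opponent who sees the player's moves with delay $d$ is positive for every $d$, and is equivalent to $c/d$ as $d\to\infty$, for an explicit constant $c$. For worst-case payoffs in $[0,1]$ and the usual delay $1$, the least regret lies between $1-1/\gamma$ and $1-1/(\gamma+1)$, where $\gamma$ is the fractional domination number of the graph. On the $N$-cube the worst-case regret is $(1+o(1))\min\{1,N/(2d)\}$ as $N\to\infty$, uniformly in $d$.

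**Key words.** consistency, no regret, smooth fictitious play, Metropolis algorithm, approachability, information lag

**AMS subject classifications.** 91A26, 91A20, 91A43, 62L20

## 1. Introduction

**1.1. Presentation.** A strategy is *consistent* if, against every opponent, it earns in the long run at least as much as the best constant move (Hannan [10]). Smooth fictitious play has this property up to an arbitrarily small error (Fudenberg and Levine [9]). Benaïm, Hofbauer, and Sorin [3] derive this from their theory of stochastic approximations and differential inclusions [2].

For large sets of moves, say of size $2^N$, they propose a cheaper procedure [3, section 6.4]. The moves are the vertices of a connected graph, and at each stage the player makes one Metropolis step toward the smooth best reply. Theorem 6.7 of [3] asserts that this strategy is still approximately consistent. Its proof replaces the law of the current move by the invariant law of the chain. However, the opponent knows the last move and can correlate his play with it.

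We ask how much of that theorem can be saved by any strategy that moves along the graph. Such a player faces a conflict. To remain unpredictable she must keep traveling between her best replies, and the route may pass through bad moves. We compute the cost of this conflict.

The results are stated in section 1.3 and illustrated in section 2. Sections 3 and 4 prove the lower and upper bounds for a fixed game. Section 5 applies them to the Metropolis strategy, to worst-case payoffs, and to the cube.

**1.2. Local strategies.** The player and the opponent have finite sets of moves $I$ and $L$, with $|I|=k\ge2$. Their sets of mixed moves are $X$ and $Y$. The player's payoff $U:I\times L\to[0,1]$ is extended bilinearly to $\mathbb R^I\times\mathbb R^L$. Set
$$V(y)=\max_iU(i,y),\qquad g_y(i)=V(y)-U(i,y),\qquad BR(y)=\{i:g_y(i)=0\}.$$
We write $\|x\|=\frac12\sum_i|x_i|$ for the total variation norm. If $(i_n,l_n)$ are the moves at stage $n$ and $\bar y_n$ is the empirical law of $l_1,\dots,l_n$, the *regret* is
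$$e_n=V(\bar y_n)-\frac1n\sum_{m=1}^nU(i_m,l_m).$$

Throughout, $G$ is a connected undirected graph on $I$, with diameter $D$, and $B(i)=\{j:\operatorname{dist}(i,j)\le1\}$. A *path* is a sequence of vertices in which consecutive terms are equal or adjacent.

**Definition I.** A strategy of the player is *local* if her moves always form a path. She may use the whole past and private randomization. An opponent has *delay* $d\ge1$ if $l_n$ depends only on $i_1,\dots,i_{n-d}$, on $l_1,\dots,l_{n-1}$, and on his own private randomization.

The usual repeated game, which is the setting of [3], is the case $d=1$.

**Definition II.** Let $r_d(U,G)$ be the infimum of the numbers $\eta$ for which some local strategy ensures $\limsup_n e_n\le\eta$ almost surely against every opponent with delay $d$. Let $r_d^*(G)$ be the supremum of $r_d(U,G)$ over all finite $L$ and all $U:I\times L\to[0,1]$.

By Fatou's lemma, a strategy that ensures $\eta$ also has $\limsup_n\mathsf Ee_n\le\eta$. Lower bounds may therefore be proved in expectation.

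**Definition III.** A point $y\in Y$ is *regular* if the vectors $(U(i,l))_{l\in\operatorname{supp}y}$, $i\in BR(y)$, are affinely independent. The game is *nondegenerate* if every $y$ is regular.

Almost every game is nondegenerate. Indeed, append a column of ones to $U$ and suppose that all square submatrices are nonsingular. Then $|BR(y)|\le|\operatorname{supp}y|$ for every $y$, and the vectors above are linearly independent.

**1.3. Main results.** The cheapest way to go from $i$ to $j$ against $y$ costs
$$\rho_y(i,j)=\min\{g_y(v_1)+\dots+g_y(v_t):\ i=v_0,v_1,\dots,v_t=j\text{ is a path}\}\in[0,D].$$
For $\lambda\in X$ write $\rho_y(\lambda,\lambda)=\sum_{i,j}\lambda_i\lambda_j\rho_y(i,j)$, and define
$$c(U,G)=\max\{\rho_y(\lambda,\lambda):\ y\in Y,\ \lambda\in X,\ \operatorname{supp}\lambda\subset BR(y)\}.\tag{1.1}$$
This is the maximum of a continuous function on a compact set.

**Theorem 1.1.** *Let $U$ be nondegenerate.*

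(i) *If $BR(y)$ is a clique of $G$ for every $y$, then some local strategy ensures $\limsup_n e_n\le0$ almost surely against every opponent.*

(ii) *Otherwise $c(U,G)>0$, and there is $d_0=d_0(U,G)$ such that*
$$r_d(U,G)\ge\frac{c(U,G)}{d+d_0}\quad\text{for all }d\ge1,\qquad\lim_{d\to\infty}d\,r_d(U,G)=c(U,G).$$

The strategy of [3] with parameter $\varepsilon>0$ draws $i_{n+1}$ from $M_{\bar y_n}(i_n,\cdot)$, where for adjacent $i,j$
$$M_y(i,j)=\min\left\{\frac1{\deg i},\ \frac{\exp[(U(j,y)-U(i,y))/\varepsilon]}{\deg j}\right\},$$
and the remaining mass stays at $i$. We call it the *Metropolis strategy*.

**Theorem 1.2.** *Let $U$ be nondegenerate and let the player use the Metropolis strategy.*

(i) *Suppose she has no strictly dominant move. There is $\eta_0=\eta_0(U)>0$ such that, for every $G$ and every $\varepsilon$, some opponent with delay $1$ achieves $\liminf_n\mathsf Ee_n\ge\eta_0$.*

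(ii) *Suppose $c(U,G)>0$. There is $\eta_1=\eta_1(U,G)>0$ such that, for every $d$ and every $\varepsilon$, some opponent with delay $d$ achieves $\liminf_n\mathsf Ee_n\ge\eta_1/\log(1+d)$.*

Assertion (i) contradicts [3, Theorem 6.7] as stated. Under (ii), a small regret $\eta$ requires a delay exponential in $1/\eta$ for the Metropolis strategy, whereas the best local strategy needs a delay equivalent to $c(U,G)/\eta$.

We turn to worst-case payoffs. The fractional domination number $\gamma$ of $G$ is given by
$$1/\gamma=\min_{\lambda\in X}\max_i\lambda(B(i)).$$
For $i,j\in S\subset I$, let $\rho_S(i,j)$ be the least number of vertices outside $S$ on a path from $i$ to $j$. Set
$$c^*(G)=\max\{\rho_S(\lambda,\lambda):\ \lambda\in X,\ \operatorname{supp}\lambda\subset S\subset I\}.$$
Taking for $S$ two vertices at distance $D$ shows that $c^*(G)\ge(D-1)/2$.

**Theorem 1.3.** *For every connected graph $G$:*

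(i) $\displaystyle 1-\frac1\gamma\le r_1^*(G)\le1-\frac1{\gamma+1}$;

(ii) $\displaystyle\frac{c^*(G)}{d+2D-2}\le r_d^*(G)\le\frac{D-1}d$ *for all $d\ge1$, and* $\displaystyle\lim_{d\to\infty}d\,r_d^*(G)=c^*(G)$.

**Theorem 1.4.** *Let $Q_N$ be the $N$-dimensional cube. Uniformly in $d\ge1$,*
$$r_d^*(Q_N)=\bigl(1+O(N^{-1/8})\bigr)\min\left\{1,\frac N{2d}\right\}.$$

In the setting of [3], Theorem 1.3(i) gives $r_1^*(Q_N)\ge1-(N+1)2^{-N}$. By Theorem 1.4, the worst-case regret remains nearly maximal until the delay reaches $N/2$.

**1.4. Related work.** Benaïm and Raimond [4] prove consistency of a variant of the Metropolis strategy under a restriction on the opponent. They observe on a small example that some restriction is needed, so the existence of a counterexample should be credited to them. Examples in which a reactive opponent forces positive regret also appear in Yu, Mannor, and Shimkin [16] for Markov decision processes, and in Li and Tewari [12] for a version of sampled fictitious play. Bowling and Zinkevich [6] use a graph to restrict the deviations with which the player is compared, not her moves.

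The order $1/d$ is natural in view of results on learning with few switches (Altschuler and Talwar [1]). Games with an information lag have a long history in evasion theory (Dubins [7], Ferguson [8]). To our knowledge, the clique criterion, the constant (1.1), and the worst-case bounds are new. Lemma 4.1 is Blackwell's argument [5], in the regret-matching form of Hart and Mas-Colell [11], applied to long blocks as in Shimkin and Shwartz [14].

## 2. Examples

**Example 2.1 (the timing of departures matters).** Let $G$ be the path $1-2-3$. Let the rows of $U$ be $(1,0)$, $(0,1-2g)$, $(0,1)$, with $0<g<1/2$. The game is nondegenerate. The only tie between best replies is at $y=(\frac12,\frac12)$, where $BR(y)=\{1,3\}$ and $\rho_y(1,3)=g$. Hence $r_d\sim g/(2d)$.

The obvious way to stay unpredictable is to draw a new endpoint uniformly every $d$ stages and go there. At the crossing stage the move then has law $(\frac14,\frac12,\frac14)$. This loses $\frac14$ against the first column, however small $g$ is. The construction of section 4.2 randomizes the departure time, leaves $1$ slightly late, and leaves $3$ slightly early. The loss per period falls to $g/2+o(1)$.

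**Example 2.2 (four opposing moves can force the complete graph).** Take distinct reals $t_1,\dots,t_k$ and put $f(t)=(t,t^2,t^3)$. For $i\ne j$ write
$$-(t-t_i)^2(t-t_j)^2=-t^4+\langle p_{ij},f(t)\rangle+\text{const}.$$
Choose a tetrahedron with vertices $p_1,\dots,p_4$ whose interior contains every $p_{ij}$. Let $U(i,l)=-t_i^4+\langle p_l,f(t_i)\rangle$, rescaled to $[0,1]$. The barycentric coordinates of $p_{ij}$ form a regular $y$ with $BR(y)=\{i,j\}$. By Proposition 3.2 below, $r_d(U,G)>0$ for every $d$ as soon as one edge is missing from $G$.

## 3. Lower bounds

**3.1. Regular points.** Fix a regular $y$ and set
$$S=BR(y),\qquad Z=\{z\in\mathbb R^L:y+z\in Y,\ y-z\in Y\}.$$
The set $Z$ is compact, convex, and symmetric. Together with $y$ it spans $\mathbb R^{\operatorname{supp}y}$. A vector $x$ supported on $S$ with $\sum_ix_i=0$ satisfies $U(x,y)=0$. For such a vector, regularity gives
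$$U(x,z)=0\ \text{ for all }z\in Z\quad\Longrightarrow\quad x=0.\tag{3.1}$$

**Lemma 3.1.** (i) *There is $a=a(U,y)>0$ such that, for all $\lambda\in X$ supported on $S$, all $q\in X$, and all $\kappa\in(0,1]$,*
$$\max_{z\in Z}U(\lambda-q,y+\kappa z)\ge(1-\kappa)\langle g_y,q\rangle+\kappa a\|q-\lambda\|.$$

(ii) *Every nonempty $S'\subset S$ equals $BR(y')$ for some $y'\in Y$.*

*Proof.* (i) On the closed cone $\{x:\sum_i x_i=0,\ x_i\ge0\text{ for }i\notin S\}$ consider
$$F(x)=\langle g_y,x\rangle+\max_{z\in Z}U(x,z).$$
Both terms are nonnegative. If $F(x)=0$, then $x$ is supported on $S$, and $x=0$ by (3.1). Since $F$ is continuous and positively homogeneous, $F(x)\ge a\|x\|$ for some $a>0$. By symmetry of $Z$, the maximum in the statement equals $(1-\kappa)\langle g_y,q\rangle+\kappa F(q-\lambda)$.

(ii) By (3.1), the vectors $(U(i,z))_{i\in S}$, $z\in Z$, and the constants span $\mathbb R^S$. Choose $z$ in the span of $Z$ such that $U(\cdot,z)-\mathbf 1_{S'}$ is constant on $S$. Take $y'=y+tz$ with $t>0$ small. ∎

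**3.2. The testing opponent.** Fix a strategy of the player, a delay $d$, and $\lambda\in X$. Let $q_n$ be the conditional law of $i_n$ given $i_1,\dots,i_{n-d},l_1,\dots,l_{n-1}$. It depends only on the opponent's behavior before stage $n$, so he may use it to choose $l_n$. Put
$$\delta_n=\mathsf E\|q_n-\lambda\|.$$

The move $i_n$ is among the variables on which $q_{n+d}$ is conditioned. Hence the law of $(i_n,i_{n+d})$ is within $\delta_{n+d}$ of $\operatorname{Law}(i_n)\otimes\lambda$, and
$$\|\operatorname{Law}(i_n,i_{n+d})-\lambda\otimes\lambda\|\le\delta_n+\delta_{n+d}.\tag{3.2}$$

Now let $y,\lambda,\kappa$ be as in Lemma 3.1(i). The *testing opponent* draws $l_n$ from $y+\kappa z_n$, where $z_n$ attains the maximum in the lemma for $q=q_n$. Put $\pi_n=\mathsf Eg_y(i_n)$, and let bars denote Cesàro means. Since $V(\bar y_n)\ge U(\lambda,\bar y_n)$,
$$\mathsf Ee_n\ge\frac1n\sum_{m=1}^n\mathsf EU(\lambda-q_m,y+\kappa z_m)\ge(1-\kappa)\bar\pi_n+\kappa a\bar\delta_n.\tag{3.3}$$
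The first term charges the player for traveling, and the second for being predictable.

**Proposition 3.2.** *In any game, let $y$ be regular and $\lambda$ be supported on $BR(y)$. With $d_0=2D/a$,*
$$r_d(U,G)\ge\frac{\rho_y(\lambda,\lambda)}{d+d_0}\qquad\text{for all }d\ge1.$$

*Proof.* Let a local strategy face the testing opponent with $\kappa=d_0/(d+d_0)$. The sequence $i_n,\dots,i_{n+d}$ is a path, so (3.2) gives
$$\pi_{n+1}+\dots+\pi_{n+d}\ge\mathsf E\rho_y(i_n,i_{n+d})\ge\rho_y(\lambda,\lambda)-D(\delta_n+\delta_{n+d}).$$
Averaging yields $d\bar\pi_n+2D\bar\delta_n\ge\rho_y(\lambda,\lambda)-o(1)$. The right-hand side of (3.3) equals $(d\bar\pi_n+2D\bar\delta_n)/(d+d_0)$. ∎

## 4. Upper bounds

Nondegeneracy is not assumed in sections 4.1 and 4.2.

**4.1. Reduction to a fixed mixed move.** For $\lambda,q\in X$ let
$$\phi_\lambda(q)=\max_lU(\lambda-q,l).$$
This function is convex in $q$, and $\phi_\lambda(q)\le\|\lambda-q\|\le1$.

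**Definition IV.** A number $\beta\ge0$ is *attainable* for delay $d$ if there is a constant $C$ with the following property. For every $\lambda\in X$ and every starting vertex $\xi_0$ there is a random path $(\xi_t)_{t\ge0}$ such that
$$\sum_{t=1}^T\mathsf E\phi_\lambda(q_t)\le\beta T+C\qquad\text{for all }T,\tag{4.1}$$
where $q_t$ is the conditional law of $\xi_t$ given $(\xi_s)_{s\le t-d}$.

By Jensen's inequality, it suffices to check (4.1) after conditioning on more information.

**Lemma 4.1.** *If $\beta$ is attainable for delay $d$, some local strategy ensures $\limsup_n e_n\le\beta$ almost surely against every opponent with delay $d$.*

*Proof.* Divide time into blocks, block $s$ having length $s$. Define $\Delta_s,R_s\in\mathbb R^I$ by
$$\Delta_s(i)=\sum_{n\in\text{block }s}\bigl(U(i,l_n)-U(i_n,l_n)-\beta\bigr),\qquad R_s=\Delta_1+\dots+\Delta_s.$$
Let $\lambda_s\in X$ be proportional to the positive part $R_{s-1}^+$, and arbitrary if this vanishes. In block $s$ the player follows, with fresh randomization, the random path associated with $\lambda_s$ and her current vertex.

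Let $\mathcal F_{s-1}$ be generated by the earlier blocks and all of the opponent's randomization. Given $\mathcal F_{s-1}$, his $t$th move in block $s$ is a function of $\xi_1,\dots,\xi_{t-d}$. Thus (4.1) gives $\mathsf E(\langle\lambda_s,\Delta_s\rangle\mid\mathcal F_{s-1})\le C$.

In the Euclidean norm,
$$|R_s^+|^2\le|R_{s-1}^+|^2+2\langle R_{s-1}^+,\Delta_s\rangle+|\Delta_s|^2.$$
Since $\Delta_s=O(s)$ and $R_s=O(s^2)$, summation bounds $|R_s^+|^2$ by $O(s^3)$ plus a martingale with increments $O(s^3)$. By the strong law for martingales, this is $o(s^4)$ almost surely. Block $s$ ends at stage $s(s+1)/2$ and changes the cumulative regret by $O(s)$. The claim follows. ∎

Let $\Lambda$ be the set of $\lambda\in X$ supported on $BR(y)$ for some $y$. It is a finite union of faces of $X$, hence compact.

**Remark 4.2.** In Definition IV it is enough to treat $\lambda\in\Lambda$. Indeed, the zero-sum game $(x,y)\mapsto U(x-\lambda,y)$ has a nonnegative value. An optimal strategy $\lambda'$ is a best reply to an optimal $y$, so $\lambda'\in\Lambda$. It satisfies $U(\lambda',\cdot)\ge U(\lambda,\cdot)$, whence $\phi_\lambda\le\phi_{\lambda'}$.

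**4.2. Changing position at least cost.** The next lemma is the main step. It replaces the player's position by an independent one at a total cost close to $c=c(U,G)$, although the opponent may use a different move at each stage of the journey.

**Lemma 4.3.** *For every $\eta>0$ there is an integer $W\ge D$ with the following property. For every $\lambda\in\Lambda$ there is a random path $\xi_0,\dots,\xi_W$ whose endpoints are independent with law $\lambda$, and such that*
$$\sum_{t=0}^W\phi_\lambda(\operatorname{Law}\xi_t)\le c+\eta.$$

*Proof.* Waiting at the last vertex costs nothing. By compactness, it therefore suffices to find a $W$ that works in a neighborhood of a given $\lambda^\circ\in\Lambda$. Put $S=\operatorname{supp}\lambda^\circ$.

*Step 1: routes.* A *routing* assigns to each pair $(i,j)\in I^2$ a finitely supported law on paths $i=v_0,v_1,\dots,v_{h+1}=j$, with $h\ge0$. Draw $(J,J')$ from $\lambda\otimes\lambda$, and then a route from $J$ to $J'$. Let
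$$m(\lambda)=\mathsf E(\mathbf 1_{v_1}+\dots+\mathbf 1_{v_h})\in\mathbb R^I.$$
Let $\mathcal C$ be the set of vectors $m(\lambda^\circ)-b$, where the routing is arbitrary and $b$ is a *signed* vector supported on $S$ with the same sum as $m(\lambda^\circ)$. The set $\mathcal C$ is convex and $Y$ is compact and convex. The minimax theorem for bilinear functions [15] gives
$$\inf_{x\in\mathcal C}\max_{y\in Y}U(-x,y)=\sup_{y\in Y}\inf_{x\in\mathcal C}U(-x,y).\tag{4.2}$$
For $x=m(\lambda^\circ)-b$ the coordinates sum to zero, so
$$U(-x,y)=\langle g_y,m(\lambda^\circ)\rangle-\langle g_y,b\rangle.$$

If $S\subset BR(y)$, the last term vanishes, and cheapest routes give the value $\rho_y(\lambda^\circ,\lambda^\circ)\le c$. Otherwise, concentrate $b$ at some $i\in S$ with $g_y(i)>0$, and make each route wait for a long time at a vertex of $BR(y)$. The first term stays bounded while the mass of $b$ grows, so the infimum is $-\infty$.

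Thus (4.2) is at most $c$. Fix a routing and a vector $b$ such that
$$\max_lU(b-m(\lambda^\circ),l)<c+\eta/2.\tag{4.3}$$

*Step 2: departure times.* We realize the signed correction $b$ by shifting the departure. Let $\sigma$ be a bounded random integer, drawn independently of everything else given $J$. Choose its conditional law once and for all so that, when $\lambda=\lambda^\circ$,
$$\lambda_i^\circ\,\mathsf E(\sigma\mid J=i)=\mathsf E(h;J'=i)-b_i\qquad(i\in S),$$
and put $\sigma=0$ when $J\notin S$. For general $\lambda$ define
$$x(\lambda)=m(\lambda)+\mathsf E(\sigma\mathbf 1_J)-\mathsf E((\sigma+h)\mathbf 1_{J'}).$$

At $\lambda^\circ$ we have $\mathsf E\sigma=\mathsf Eh-\sum_ib_i=0$, and $\sigma$ is independent of $J'$. Hence $x(\lambda^\circ)=m(\lambda^\circ)-b$. Since $x(\lambda)$ is a polynomial in $\lambda$, (4.3) gives
$$\max_lU(-x(\lambda),l)<c+\eta/2\tag{4.4}$$
in a neighborhood of $\lambda^\circ$.

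Let $K$ be a positive integer bounding $|\sigma|+h$. Let $w>2K$ be an integer, and let $\theta$ be uniform on $\{1,\dots,w\}$ and independent of the rest. Put $W=w+2K$ and $\tau=K+\theta+\sigma$. Define
$$\xi_t=\begin{cases}J,&t<\tau,\\ v_{t-\tau+1},&\tau\le t<\tau+h,\\ J',&t\ge\tau+h.\end{cases}$$
This is a path with $\xi_0=J$ and $\xi_W=J'$.

*Step 3: cost.* Let $2K\le t\le w$, and condition on everything except $\theta$. The first case has probability $1-(t-K-\sigma)/w$. Each of the $h$ intermediate positions has probability $1/w$. The last case has probability $(t-K-\sigma-h)/w$. Since $J$ and $J'$ have the same law, the terms in $t-K$ cancel, and
$$\operatorname{Law}\xi_t=\lambda+x(\lambda)/w.$$
By (4.4), these times contribute at most $c+\eta/2$ in total.

There are $4K$ other times. Compare $\xi_t$ with the variable equal to $J$ if $t<K+\theta$ and to $J'$ otherwise, which has law $\lambda$. They can differ only if $\theta\le t<\theta+2K$, an event of probability at most $2K/w$. These times contribute at most $8K^2/w$, which is below $\eta/2$ for large $w$. ∎

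**Proposition 4.4.** *With $\eta$ and $W$ as in Lemma 4.3, the number $(c+\eta)/(d-W)$ is attainable for every delay $d\ge2W$.*

*Proof.* Let $\lambda\in\Lambda$ and $p=d-W\ge W$. Draw $J_1,J_2,\dots$ independently from $\lambda$. Go to $J_1$ by time $W$ and wait there until time $p$. For $s\ge1$, travel from $J_s$ to $J_{s+1}$ during $[sp,sp+W]$, then wait until time $(s+1)p$. For the journey, use the path of Lemma 4.3 conditioned on its endpoints, with fresh randomization.

Let $s\ge1$ and $sp+W<t\le(s+1)p+W$. Then $t-d\le sp$. The path up to time $sp$ depends only on $J_1,\dots,J_s$ and the randomization of the journeys between them. The variable $\xi_t$ depends only on $J_{s+1}$, $J_{s+2}$, and the randomization of the journey between these two. Hence $q_t=\operatorname{Law}\xi_t$.

Each such interval of $p$ stages therefore costs at most $c+\eta$. The first $d$ stages and a final incomplete interval cost at most $2d$. Remark 4.2 completes the proof. ∎

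**4.3. Proof of Theorem 1.1.** (i) Let $\lambda\in\Lambda$. Its support is a clique. Go to the support in at most $D$ steps, then play independent draws from $\lambda$. This shows that $0$ is attainable for delay $1$, and Lemma 4.1 applies.

(ii) Some set of best replies contains two nonadjacent vertices $i\ne j$. By Lemma 3.1(ii), $\{i,j\}=BR(y)$ for some $y$. Then $\rho_y(i,j)>0$, so $c(U,G)>0$. Proposition 3.2, applied to a maximizer in (1.1), gives the lower bound. Proposition 4.4 and Lemma 4.1 give $\limsup_d d\,r_d\le c(U,G)+\eta$ for every $\eta>0$. ∎

## 5. Applications

**5.1. The Metropolis strategy.**

*Proof of Theorem 1.2(i).* The closed sets $\{y:i\in BR(y)\}$ cover the connected set $Y$. If they were disjoint, one move would be strictly dominant. So some $y$ has at least two best replies, and by Lemma 3.1(ii) we may assume $BR(y)=\{i,j\}$. Use the testing opponent with $d=1$, $\kappa=1$, and $\lambda=\frac25\mathbf 1_i+\frac35\mathbf 1_j$.

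Let $y'\in Y$. If $i$ and $j$ are not adjacent, then $M_{y'}(i,j)=0$. If they are adjacent, then $M_{y'}(i,j)=1/\deg i$ or $M_{y'}(j,i)=1/\deg j$. Both $\frac25$ and $\frac35$ are at distance at least $\frac1{15}$ from $\{0,1,\frac12,\frac13,\dots\}$. Hence there is $v(y')\in\{i,j\}$ such that
$$\|M_{y'}(v(y'),\cdot)-\lambda\|\ge\tfrac1{15}.$$

Here $q_{n+1}=M_{\bar y_n}(i_n,\cdot)$, and $M_{\bar y_n}-M_{\bar y_{n-1}}\to0$ uniformly over plays. Therefore
$$\delta_{n+1}\ge\tfrac1{15}\mathsf P\bigl(i_n=v(\bar y_{n-1})\bigr)-o(1)\ge\tfrac1{15}\left(\tfrac25-\delta_n\right)-o(1).$$
Averaging gives $\liminf_n\bar\delta_n\ge1/40$. By (3.3) we may take $\eta_0=a/40$, which depends on neither $G$ nor $\varepsilon$. ∎

*Proof of Theorem 1.2(ii).* Since $c(U,G)>0$, some set of best replies is not a clique. Choose $y$ with $BR(y)=\{i,j\}$, where $i$ and $j$ are not adjacent. Choose $\kappa,\omega>0$ so small that, on $Y'=y+\kappa Z$, both $i$ and $j$ beat every other move by at least $2\omega$. By (3.1), the function $U(i,\cdot)-U(j,\cdot)$ takes on $Y'$ all values in some interval $[0,t_0]$ with $t_0>0$. Put $\varepsilon_d=\omega/\log(8kd)$.

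Suppose first that $\varepsilon\le\varepsilon_d$. Use the testing opponent with $\lambda$ uniform on $\{i,j\}$. His mixed moves lie in the convex set $Y'$, so $\bar y_n$ approaches $Y'$ almost surely. Eventually the probability of leaving $i$ in one stage is at most $ke^{-\omega/\varepsilon}$. Thus
$$\mathsf P(i_n=i,\ i_{n+d}=j)\le dke^{-\omega/\varepsilon}+o(1)\le\tfrac18+o(1).$$
By (3.2), $\liminf_n\bar\delta_n\ge1/16$. By (3.3), $\liminf_n\mathsf Ee_n\ge\kappa a/16$.

Suppose now that $\varepsilon>\varepsilon_d$. Let $t=\min\{t_0,\varepsilon_d\}$, and choose $y'\in Y'$ with $U(i,y')-U(j,y')=t$. The opponent plays independent draws from $y'$. Given his moves, $(i_n)$ is a Markov chain whose kernels converge to $M_{y'}$. Every limit point of the Cesàro means of its laws is therefore invariant under $M_{y'}$.

This kernel is irreducible and reversible for the law proportional to $\exp(U(\cdot,y')/\varepsilon)$, which gives $j$ a mass of at least $1/(ek)$. Since $l_n$ is independent of $i_n$ and $g_{y'}(j)=t$, we obtain $\liminf_n\mathsf Ee_n\ge t/(ek)$.

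Both bounds exceed $\eta_1/\log(1+d)$ for a suitable $\eta_1(U,G)>0$. ∎

**5.2. Worst-case payoffs.** Let $U^*$ be the game in which the opponent chooses a subset $l\subset I$ and the payoff is $\mathbf 1_l(i)$. In this game $\phi_\lambda(q)=\|\lambda-q\|$. Hence a number attainable for $U^*$ is attainable for every game with payoffs in $[0,1]$.

Moreover, $c(U^*,G)=c^*(G)$. Indeed, if $S=BR(y)$, then $g_y\le\mathbf 1_{I\setminus S}$, with equality when $y$ is the pure move $S$.

**Lemma 5.1.** *For every $d\ge1$,*
$$r_d^*(G)\le\max_{\lambda\in X}\sum_{i,j}\lambda_i\lambda_j\min\left\{1,\frac{(\operatorname{dist}(i,j)-1)^+}d\right\}.$$

*Proof.* Given $\lambda$, go in $D$ steps to a vertex drawn from $\lambda$. Then proceed by periods of $d$ stages. At the start of a period, at position $J$, draw $J'$ from $\lambda$. If $\operatorname{dist}(J,J')\le d$, go to $J'$ by a shortest path and wait. Otherwise stay at $J$.

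The positions at the starts of the periods form a chain that is reversible for $\lambda$, so each has law $\lambda$. Consider the $t$th stage of a period, given everything before the period. Each $j$ with $\operatorname{dist}(J,j)\le t$ has probability at least $\lambda_j$. The cost of this stage is thus at most $\lambda\{j:\operatorname{dist}(J,j)>t\}$. Sum over $t=1,\dots,d$, take expectations, and apply Lemma 4.1. ∎

*Proof of Theorem 1.3.* (i) In $U^*$ let the opponent play $l_n=I\setminus B(i_{n-1})$ for $n\ge2$. A local strategy earns nothing at these stages, while the $\lambda$ defining $\gamma$ earns at least $1-1/\gamma$ at each of them. This proves the lower bound.

Conversely, given $\lambda$, choose $v$ with $\mu=\lambda(B(v))\ge1/\gamma$, and go to $v$. From $v$, move to each neighbor $j$ with probability $\lambda_j$ and otherwise stay. From a neighbor, return to $v$.

A stage following a visit to $v$ costs at most $1-\mu$. With $u_t=\mathsf P(\xi_t=v)$ we have $1-u_{t+1}\le\mu u_t$ for $t\ge D$. Hence $\sum_{t<T}u_t\ge T/(1+\mu)-O(D)$, and the first $T$ stages cost at most $T/(1+\mu)+O(D)$. So $\gamma/(\gamma+1)$ is attainable.

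(ii) Let $S,\lambda$ attain $c^*(G)$. With $q_n$ as in section 3.2, let the opponent play $l_n=\{i:\lambda_i>q_n(i)\}$ in $U^*$. Then
$$\mathsf Ee_n\ge\bar\delta_n,\qquad\mathsf P(i_n\notin S)\le\delta_n.\tag{5.1}$$
Extend $\rho_S$ by zero outside $S\times S$, so that $0\le\rho_S\le D-1$. By (3.2),
$$\delta_{n+1}+\dots+\delta_{n+d}\ge\mathsf E\rho_S(i_n,i_{n+d})\ge c^*(G)-(D-1)(\delta_n+\delta_{n+d}).$$
Averaging gives the lower bound. The upper bound follows from Lemma 5.1. The limit follows from the lower bound and Proposition 4.4 applied to $U^*$. ∎

**Remark 5.2.** Neither constant in $\gamma\le1/(1-r_1^*)\le\gamma+1$ can be improved over all graphs. Let $\alpha$ be the independence number. The theorem of Motzkin and Straus [13] states that
$$\max_{\lambda\in X}\sum_{\operatorname{dist}(i,j)\ge2}\lambda_i\lambda_j=1-1/\alpha.$$
Lemma 5.1 then gives $r_1^*\le1-1/\alpha$. So the lower bound is exact whenever $\alpha=\gamma$, for example on a connected graph with one leaf attached to each vertex.

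On a star with $\alpha$ leaves, $\gamma=1$. Apply (5.1) with $S$ the set of leaves and $\lambda$ uniform on it. Locality gives $\delta_{n+1}\ge(1-1/\alpha)\mathsf P(i_n\in S)\ge(1-1/\alpha)(1-\delta_n)$. Hence $r_1^*\ge(\alpha-1)/(2\alpha-1)$, which tends to the upper bound $1/2$.

**5.3. The cube.**

*Proof of Theorem 1.4.* Write $I=\{-1,1\}^N$. Two independent vertices with the same law are at expected distance at most $N/2$. Also $(t-1)^+\le t(N-1)/N$ on $[0,N]$. Lemma 5.1 and Theorem 1.3(ii) therefore give
$$\frac{N-1}{2(d+2N-2)}\le r_d^*(Q_N)\le\min\left\{1,\frac{N-1}{2d}\right\}.$$
This proves the upper bound for all $d$, and the lower bound for $d\ge N^{9/8}$.

Let $d\le N^{9/8}$, with $N$ large. Choose a power of two $H\in[N^{3/4}/2,N^{3/4}]$ and put
$$N'=H\lfloor N/H\rfloor,\qquad R=\lfloor(1-N^{-1/4})N'/2\rfloor.$$
Take the rows of a Hadamard matrix of order $H$, repeat each coordinate $\lfloor N/H\rfloor$ times, and pad with ones. This gives a set $S$ of $H$ vertices at mutual distance $N'/2\ge R$, orthogonal on the first $N'$ coordinates.

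If $s\in S$ is at distance less than $R$ from a vertex $v$, their inner product on those coordinates exceeds $N^{-1/4}N'$. By Bessel's inequality, at most $N^{1/2}$ elements of $S$ are that close to $v$. This is the usual argument for the Johnson bound.

In $U^*$ let the opponent play, for $n>d$,
$$l_n=\{s\in S:\operatorname{dist}(s,i_{n-d})\ge R\},$$
and $l_n=\emptyset$ for $n\le d$. The uniform law on $S$ earns at least $1-2N^{-1/4}$ at every stage $n>d$.

If $d<R$, the player is never paid. Otherwise, suppose she is paid at stage $n$. Then $i_n\in S$, and during stages $n-d+1,\dots,n$ she visits vertices at each distance $1,\dots,R-1$ from $i_n$. None of them belongs to $S$. So at most $d-R+1$ of these $d$ stages are paid.

Working backward from any horizon, we can cover the paid stages by disjoint intervals of this kind. Her average payoff is thus at most $(1-(R-1)/d)^+$, and
$$r_d^*(Q_N)\ge\min\{1,(R-1)/d\}-2N^{-1/4}.$$
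Finally, $R-1=(1-O(N^{-1/4}))N/2$ and $\min\{1,N/(2d)\}\ge N^{-1/8}/2$. The result follows. ∎

## 6. Concluding remarks

The lower bounds of Theorems 1.1, 1.3, and 1.4 hold whatever the player's memory and computing power. The matching strategies compute a full mixed move at the start of each block, so we make no claim that they retain the low computational cost sought in [3].

Some nondegeneracy is needed in Theorem 1.1(ii). If a dominant move is duplicated at two nonadjacent vertices, then $c(U,G)>0$ although the regret can be zero. The bound $\limsup_d d\,r_d(U,G)\le c(U,G)$ holds in every finite game. We have not determined the exact asymptotics for degenerate games.
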